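\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{Im}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Counting unreachable directions]{How many directions can a compact perturbation make unreachable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider an exactly controllable system on a Hilbert space, with an admissible control operator. A compact perturbation $K$ of its generator is known to make only finitely many directions unreachable. We show that, if $n$ directions are lost, then the mean of the $n$ largest singular values of $K$ is at least an explicit constant. This holds in every time in which the unperturbed system is exactly controllable, and the constant is asymptotically attained for the transport equation. For the Schr\"odinger equation in a bounded domain, controlled from a non dense open set that controls waves, we determine up to constant factors which singular values allow the loss of $n$ directions. Finally, with one scalar control no additional direction is lost at the critical time, whereas with two controls arbitrarily many can be.
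\end{abstract}

\maketitle

\section{Introduction and main results}

This article concerns the amount of controllability that a compact perturbation can destroy. Duprez and Olive \cite{DO} proved that, after a compact perturbation $K$ of an exactly controllable system, the reachable states form a closed subspace of finite codimension. Their proof is a compactness-uniqueness argument, and it leaves a natural question aside: \emph{how large can this codimension be, in terms of the size of $K$?}

The codimension is zero when $K$ is small \cite{DR}, and it can be arbitrarily large for integral perturbations of the transport equation \cite[Remark 4]{CHO}. For matrices, the distance to the systems with a reachable space of given dimension was characterized in \cite{Men} by a singular value optimization problem. In infinite dimension, more recent works treat perturbations that are not compact \cite{BET}, extend the method to null controllability \cite{Oli}, or construct invisible solutions for time dependent potentials \cite{FLL}. The number of lost directions is bounded in \cite[Remark 2.3]{Oli} by the dimensions of auxiliary spaces, but we know of no earlier estimate in terms of $K$.

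We give such an estimate for general systems (Theorem \ref{main}). It resembles the Cwikel-Lieb-Rozenblum bound, with unreachable directions in the role of bound states. We then compare the critical time with larger times (Theorem \ref{scalar}), and we study two equations in detail. For the transport equation, the constant in our estimate is optimal (Theorem \ref{transport}). For the Schr\"odinger equation controlled from a non dense open set that controls waves, a stronger inequality holds and has a converse (Theorem \ref{schro}). In that setting, in dimension $d$ and for large $\mu$, the largest loss caused by a perturbation of rank at most $r$ and norm at most $\mu$ is of order
$$\min\left\{r\mu^{1/2},\ (r\mu)^{d/(d+1)},\ \mu^d\right\}.$$

We first fix the notation, referring to \cite{TW} for the background. Let $H$ and $U$ be complex Hilbert spaces, let $A_0$ generate a $C_0$-semigroup on $H$, and let $B\in\Lin(U,D(A_0^*)')$ be admissible for $A_0$. For a compact operator $K\in\Lin(H)$ we set $A_K=A_0+K$ and consider
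$$\frac{d}{dt}y=A_Ky+Bu,\qquad u\in L^2(0,T;U).$$
We denote by $S_K(t)$ the semigroup generated by the \emph{adjoint} $A_K^*$. The operator $B$ is admissible for $A_K$, so that $z\in D(A_0^*)\mapsto B^*S_K(\cdot)z$ extends to a continuous map $O_K:H\to L^2_{\rm loc}([0,\infty);U)$. The orthogonal complement of the set of states reachable from $0$ in time $T$ is
$$N_T(K)=\{z\in H:\ O_Kz=0 \text{ a.e. in }(0,T)\},$$
and we want to estimate
$$n_T(K)=\dim N_T(K).$$
The spaces $N_T(K)$ decrease with $T$. All of them contain every finite dimensional subspace of $\ker B^*\subset D(A_0^*)$ that is invariant under $A_K^*$. We write $s_1(K)\ge s_2(K)\ge\cdots$ for the singular values of $K$ and $\|K\|_p=(\sum_j s_j(K)^p)^{1/p}$ for its Schatten norms.

The following facts are proved in \cite[Theorem 1.2, Lemma 2.3 and Section 2]{DO}.

\begin{theorem}[Duprez-Olive]\label{DO}
Assume that $(A_0,B)$ is exactly controllable in time $T_0$ and that $K$ is compact. For $T\ge T_0$, the map $O_K:H\to L^2(0,T;U)$ is a compact perturbation of $O_0$, with closed range and finite dimensional kernel, and the set of reachable states is $N_T(K)^\perp$. For $T>T_0$, the space $N_T(K)$ is independent of $T$, contained in $\ker B^*$ and invariant under $A_K^*$.
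\end{theorem}

We call this last space $N_\infty(K)$ and its dimension $n_\infty(K)$. It is trivial exactly when the Fattorini-Hautus test holds:
\begin{equation}\label{FH}
\ker(\lambda-A_K^*)\cap\ker B^*=\{0\},\qquad\forall\lambda\in\C.
\end{equation}

If $(A_0,B)$ is exactly controllable in time $T_0$, there are $\alpha\in\R$ and $0<\beta_-\le\beta_+$ such that, for every $z\in H$,
\begin{equation}\label{frame}
\beta_-^2\|z\|^2\le\int_0^{T_0}e^{-2\alpha t}\|O_0z(t)\|^2dt
\le\int_0^{\infty}e^{-2\alpha t}\|O_0z(t)\|^2dt\le\beta_+^2\|z\|^2 .
\end{equation}
Indeed, the first inequality is the observability inequality, and the last one follows from admissibility for any $\alpha$ larger than the growth bound of the semigroup. Our main result is the following.

\begin{theorem}\label{main}
Assume that $(A_0,B)$ is exactly controllable in time $T_0$. Let $\alpha,\beta_\pm$ satisfy \eqref{frame} and set
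$$\rho=\frac{\beta_-}{\beta_+},\qquad\delta=\frac{\rho\arcsin\rho}{T_0}.$$
If $K$ is compact, $T\ge T_0$ and $1\le n\le n_T(K)$, then
\begin{equation}\label{kyfan}
\frac{s_1(K)+\dots+s_n(K)}{n}\ge\delta .
\end{equation}
In particular,
\begin{equation}\label{clr}
n_T(K)\le\delta^{-p}\|K\|_p^p,\qquad\forall T\ge T_0,\quad\forall p\in[1,\infty).
\end{equation}
\end{theorem}

\begin{remark}
The estimates in \cite{DO} give $\|z\|^2\le C\int_0^{T_0}\|K^*S_K(t)z\|^2dt$ on $N_{T_0}(K)$. Summing over an orthonormal basis yields $n_{T_0}(K)\le Ce^{C\|K\|}\|K\|_2^2$. By contrast, \eqref{clr} is linear in the trace norm. We will see that \eqref{clr} fails in general for $p<1$, whatever the constant.
\end{remark}

Theorem \ref{main} includes the critical time $T=T_0$, at which Theorem \ref{DO} gives no spectral description of the lost directions. With one control, it turns out that this description remains valid.

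\begin{theorem}\label{scalar}
Assume that $\dim U=1$, that $(A_0,B)$ is exactly controllable in time $T_0$ and that $K$ is compact. Then $N_{T_0}(K)=N_\infty(K)$. In particular, $(A_K,B)$ is exactly controllable in time $T_0$ if, and only if, \eqref{FH} holds.
\end{theorem}

For the transport equation with an integral term, this equivalence was proved for a particular class of kernels in \cite[Theorem 1.2]{CHO}, and conjectured there in general. With two controls it is false, and the bound \eqref{kyfan} can even be asymptotically attained at $T=T_0$ by systems that satisfy \eqref{FH} (Theorem \ref{transport}(d)).

Section \ref{proofs} contains the proofs of these two theorems. Section \ref{examples} deals with the transport and Schr\"odinger equations, and Section \ref{comments} with the limits of the results. An estimate for band-limited functions, needed to reach the optimal constant, is proved in Appendix \ref{app}.

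\section{Proofs of the abstract results}\label{proofs}

The idea for Theorem \ref{main} is to represent a state by its unperturbed output, as in Lax-Phillips theory. In this representation, a space of invisible solutions has to turn by a definite angle in each of its directions, and only $K$ can make it turn.

The first lemma limits the speed of such a motion. It is a trace norm version of the Mandelstam-Tamm inequality for subspaces \cite{AM}, closely related to the fact that the sum of the principal angles is a metric \cite{QZL}. We prove the form that we need.

\begin{lemma}\label{speed}
Let $\Pi$ be an orthogonal projection in a Hilbert space $X$. Let $W\in C^1([0,T];\Lin(\C^n,X))$ satisfy $W'(t)=M(t)W(t)$, where each $M(t)\in\Lin(X)$ is compact and $\sum_{j\le n}s_j(M(t))\le v$. Assume that $W(0)$ is injective and that, for some $\rho\in(0,1]$,
$$\|\Pi x\|\ge\rho\|x\|\quad\forall x\in\range W(0),\qquad\qquad\Pi W(T)=0.$$
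Then $n\arcsin\rho\le vT$.
\end{lemma}

\begin{proof}
Since $\|M(t)\|\le v$, Gronwall's lemma shows that every $W(t)$ is injective. The orthogonal projection $P=W(W^*W)^{-1}W^*$ onto its range is therefore $C^1$ in trace norm. Differentiating $PW=W$ gives $P'W=(I-P)MW$, that is,
$$P'P=(I-P)MP.$$
Let $D=P\Pi P$, so that $0\le D\le I$, and let $q$ be a real polynomial with $q(0)=0$. As $P$ commutes with $D$,
$$\frac{d}{dt}\tr q(D)=2\,\mathrm{Re}\tr\big(q'(D)P\Pi P'P\big)=2\,\mathrm{Re}\tr(EMP),$$
where $E=q'(D)P\Pi(I-P)$. We have $EE^*=q'(D)^2(D-D^2)$. Moreover $\|MP\|_1\le v$, because $P$ has rank $n$. Hence
\begin{equation}\label{dtr}
\Big|\frac{d}{dt}\tr q(D)\Big|\le v\max_{0\le x\le1}2|q'(x)|\sqrt{x(1-x)}.
\end{equation}
We apply this to
$$q_k(x)=\int_0^x\sum_{j=0}^k\binom{2j}{j}4^{-j}(1-2r)^{2j}\,dr.$$
By the binomial series, $q_k'(x)$ is nonnegative and increases to $1/(2\sqrt{x(1-x)})$ as $k\to\infty$. Thus the maximum in \eqref{dtr} is at most $1$, and $q_k(x)\to\arcsin\sqrt x$. Now $D(0)$ has $n$ eigenvalues in $[\rho^2,1]$, while $D(T)=0$. Integrating \eqref{dtr} gives $nq_k(\rho^2)\le vT$, and we let $k\to\infty$.
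\end{proof}

From now on $X=L^2(\R;U)$, and $\Theta_t$ is the translation $(\Theta_tx)(r)=x(r-t)$. We define $J\in\Lin(H,X)$ by
$$Jz(r)=e^{-\alpha r}O_0z(r)\quad(r>0),\qquad Jz(r)=0\quad(r<0).$$
By \eqref{frame}, $\|J\|\le\beta_+$ and $J$ has a left inverse $J^\dagger\in\Lin(X,H)$ with $\|J^\dagger\|\le1/\beta_-$.

\begin{lemma}\label{duhamel}
For every $z\in H$ and $t\ge0$, the following identity holds in $X$:
\begin{equation}\label{id}
\one_{(0,t)}e^{-\alpha\,\cdot}O_Kz+e^{-\alpha t}\Theta_tJS_K(t)z
=Jz+\int_0^te^{-\alpha s}\Theta_sJK^*S_K(s)z\,ds .
\end{equation}
\end{lemma}

\begin{proof}
All the terms are continuous in $z$, so we may take $z\in D(A_0^*)$. For large $k$, let $I_k=k(k-A_0^*)^{-1}$, $z_k(s)=I_kS_K(s)z$ and $f_k(s)=I_kK^*S_K(s)z$. The Duhamel formula gives
\begin{equation}\label{vc}
z_k(r)=S_0(r)z_k(0)+\int_0^rS_0(r-s)f_k(s)\,ds,
\end{equation}
with an integrand that is continuous in $D(A_0^*)$. For $0<r<t$, apply $e^{-\alpha r}B^*$ to \eqref{vc}. For $r>t$, apply $e^{-\alpha r}B^*S_0(r-t)$ to \eqref{vc} written at time $t$. Together, these two identities read
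$$\one_{(0,t)}e^{-\alpha\,\cdot}B^*z_k+e^{-\alpha t}\Theta_tJz_k(t)=Jz_k(0)+\int_0^te^{-\alpha s}\Theta_sJf_k(s)\,ds .$$
As $k\to\infty$, we have $z_k\to S_K(\cdot)z$ in $C([0,t];D(A_0^*))$ and $f_k\to K^*S_K(\cdot)z$ in $C([0,t];H)$. This gives \eqref{id}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $N$ be an $n$-dimensional subspace of $N_T(K)\subset N_{T_0}(K)$, identified with $\C^n$. For $z\in N$ and $t\in[0,T_0]$ set
$$W(t)z=e^{-\alpha t}\Theta_tJS_K(t)z.$$
The first term of \eqref{id} vanishes for such $z$ and $t$. Hence $W$ is $C^1$ and
$$W'(t)=M(t)W(t),\qquad M(t)=\Theta_tJK^*J^\dagger\Theta_{-t}.$$
Since $\Theta_t$ is unitary, $s_j(M(t))\le s_j(K)/\rho$.

Let $\Pi$ be the multiplication by $\one_{(0,T_0)}$. By \eqref{frame}, $W(0)=J|_N$ is injective and $\|\Pi Jz\|\ge\rho\|Jz\|$. The function $W(T_0)z$ is supported in $[T_0,\infty)$, so $\Pi W(T_0)=0$. Lemma \ref{speed} gives
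$$n\arcsin\rho\le\frac{T_0}{\rho}\sum_{j=1}^ns_j(K),$$
which is \eqref{kyfan}. H\"older's inequality then gives $n\delta\le n^{1-1/p}\|K\|_p$, and \eqref{clr} follows.
\end{proof}

The next proof is modelled on Coburn's lemma, according to which a nonzero scalar Toeplitz operator is injective or has dense range. It uses the Titchmarsh convolution theorem \cite{Tit}: if $f,g\in L^1(0,T)$ and $f*g=0$ in $(0,T)$, then $f=0$ in $(0,a)$ and $g=0$ in $(0,b)$ for some $a,b\ge0$ with $a+b\ge T$.

\begin{proof}[Proof of Theorem \ref{scalar}]
We take $U=\C$. Suppose that there is $z\in N_{T_0}(K)\setminus N_\infty(K)$. By Theorem \ref{DO}, $z\notin N_{T_0+\varepsilon}(K)$ for every $\varepsilon>0$. Thus $w(t)=O_Kz(T_0+t)$ does not vanish a.e. in any interval $(0,\varepsilon)$.

Let $v$ be orthogonal to the range of $O_K:H\to L^2(0,T_0)$. This range contains the functions $O_KS_K(s)z=O_Kz(\cdot+s)$. Hence, for $0<s<T_0$,
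$$0=\int_0^{T_0}O_Kz(t+s)\overline{v(t)}\,dt=\int_0^sw(s-r)\overline{v(T_0-r)}\,dr .$$
The Titchmarsh theorem gives $v=0$. Since its range is closed, $O_K$ is onto $L^2(0,T_0)$. It is therefore a Fredholm operator of index $n_{T_0}(K)\ge1$. Its compact perturbation $O_0$ has the same index, and so is not injective. This contradicts \eqref{frame}.
\end{proof}

\section{Two examples}\label{examples}

In both examples, the following lemma produces perturbations with prescribed bounds on their singular values.

\begin{lemma}\label{blocks}
Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ and let $V_1,\dots,V_n$ be mutually orthogonal finite dimensional subspaces of $H$, possibly trivial. For each $j$, let $G_j\in\Lin(V_j)$ be skew-adjoint, with spectrum of diameter at most $2\sigma_j$. Let $F_j\subset V_j\cap\ker B^*$ be a subspace of codimension at most one in $V_j$, on which $A_0^*=G_j$. Then there is $K$ of rank at most $n$ such that $s_j(K)\le\sigma_j$ for $j\le n$ and $\bigoplus_jF_j\subset N_T(K)$ for all $T>0$.
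\end{lemma}

\begin{proof}
Let $P_j$ be the orthogonal projection onto $F_j$ and set $K^*=-\sum_j(I-P_j)G_jP_j$. The $j$-th term acts in $V_j$ and has rank at most one. It does not change if we subtract from $G_j$ the midpoint of its spectrum, so its norm is at most $\sigma_j$. The $V_j$ being orthogonal, $s_j(K)\le\sigma_j$. Finally, $A_K^*z=P_jG_jz\in F_j$ for $z\in F_j$.
\end{proof}

\subsection{The transport equation}

Let $H=L^2(0,L)$ and $U=\C$, and consider
\begin{equation}\label{tr}
y_t+y_x=Ky\quad\text{in }(0,T)\times(0,L),\qquad y(t,0)=u(t).
\end{equation}
Here $A_0^*z=z'$ on $\{z\in H^1(0,L):z(L)=0\}$ and $B^*z=z(0)$. The output $O_0z$ is the function $z$ extended by zero. Thus \eqref{frame} holds with $T_0=L$, $\alpha=0$ and $\beta_\pm=1$, which gives $\delta=\pi/(2L)$. The same is true for two copies of the equation, that is, for $H=L^2(0,L)^2$ and $U=\C^2$.

\begin{theorem}\label{transport}
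The following statements hold for \eqref{tr}.
\begin{enumerate}
\item[(a)] If $K$ is compact and $n_L(K)\ge n\ge1$, then $s_1(K),\dots,s_n(K)$ have mean at least $\pi/(2L)$. In particular, $n_L(K)\le\frac{2L}{\pi}\|K\|_1$.
\item[(b)] If $\sigma_1\ge\dots\ge\sigma_n\ge0$ have mean at least $2\pi/L$, there is $K$ of rank at most $n$ with $s_j(K)\le\sigma_j$ for $j\le n$ and $n_\infty(K)\ge n$.
\item[(c)] There are rank one operators $K_n$ with $n_\infty(K_n)\ge n$ and $\|K_n\|/n\to\pi/(2L)$.
\item[(d)] For two copies of the equation, there are rank one operators $\widetilde K_n$ that satisfy \eqref{FH}, with $n_L(\widetilde K_n)\ge n$ and $\|\widetilde K_n\|/n\to\pi/(2L)$.
\end{enumerate}
\end{theorem}

Part (c) shows that the constant in \eqref{kyfan} cannot be increased in general, and that \eqref{clr} fails for $p<1$. It relies on the next lemma, proved in Appendix \ref{app}. We write $\hat f(\xi)=\int f(x)e^{-ix\xi}dx$ and $f_\pm=\one_{\{\pm x>0\}}f$, and the norms are those of $L^2(\R)$.

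\begin{lemma}\label{band}
Let $0<b<1$ and $\varepsilon>0$. There is $\psi\in C_c^\infty(\R)$ with $\|\psi\|^2\le1/2$ and $|\hat\psi|\ge1$ on $[-b,b]$, such that
\begin{equation}\label{bandest}
4|f(0)|^2\le(1+\varepsilon)\big(\|\psi*f_+\|^2+\|\psi*f_-\|^2\big)
\end{equation}
for every $f\in L^2(\R)$ with $\operatorname{supp}\hat f\subset[-b,b]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{transport}]
Part (a) is Theorem \ref{main}.

(b) Let $m_j=\lfloor L\sigma_j/\pi\rfloor$, so that $\sum_jm_j\ge2n-n=n$. Let $V_j$ be spanned by the functions $e^{2\pi ikx/L}$ for $m_j+1$ consecutive integers $k$, these sets of integers being disjoint. Lemma \ref{blocks} applies with $G_j=d/dx$ and $F_j=\{z\in V_j:z(0)=0\}$, which has dimension $m_j$.

(c) Fix $b,\varepsilon,\psi$ as in Lemma \ref{band}. After a translation, $\psi$ is supported in some interval $(0,a)$. Let $\ell_n=\pi n/b$, with $n$ so large that $\ell_n>a$. Let $\mathcal T_n$ be spanned by $n$ of the functions $e^{2\pi ikx/\ell_n}$ with $|k|\le n/2$. Their frequencies lie in $[-b,b]$. For $f\in\mathcal T_n$ set
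$$z_f=\psi*(\one_{(0,\ell_n)}f)\in C_c^\infty(0,\ell_n+a).$$
On $(0,\ell_n)$ we have $\psi*f=z_f+z_f(\cdot+\ell_n)$. Since $|\hat\psi|\ge1$ on $[-b,b]$, Parseval's identity gives
\begin{equation}\label{per}
\|f\|_{L^2(0,\ell_n)}\le\sqrt2\,\|z_f\|.
\end{equation}
In particular, $N=\{z_f:f\in\mathcal T_n\}$ has dimension $n$. As $f(\ell_n)=f(0)$,
$$z_f'=z_{f'}+f(0)g,\qquad g=\psi-\psi(\cdot-\ell_n),\qquad\|g\|\le1.$$
On $L^2(0,\ell_n+a)$, define a rank one operator by $K^*z_f=-f(0)g$ and $K^*=0$ on $N^\perp$. Then $N$ is contained in $\ker B^*$ and invariant under $A_K^*$, and
$$\|K\|\le\kappa_n:=\max\{|f(0)|:\ f\in\mathcal T_n,\ \|z_f\|=1\}.$$

We claim that $\limsup\kappa_n\le\sqrt{1+\varepsilon}/2$. Take maximizers $f_n$ along a subsequence that realizes the upper limit. By \eqref{per} and the Cauchy-Schwarz inequality, the moduli of the Fourier coefficients of $f_n$ have sum at most $\sqrt{2n/\ell_n}<1$. So $f_n$ and $f_n'$ are bounded by $1$ on $\R$, and a subsequence converges locally uniformly to some $f$. The convergence also holds in tempered distributions, whence $\operatorname{supp}\hat f\subset[-b,b]$. By \eqref{per}, periodicity and Fatou's lemma, $f\in L^2(\R)$. Moreover,
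$$z_{f_n}\to\psi*f_+,\qquad z_{f_n}(\cdot+\ell_n)\to\psi*f_-$$
locally uniformly. Since $\ell_n\to\infty$, it follows that $\|\psi*f_+\|^2+\|\psi*f_-\|^2\le1$. The claim now follows from \eqref{bandest}.

Rescaling $(0,\ell_n+a)$ to $(0,L)$ multiplies the norm of $K$ by $(\ell_n+a)/L$. Let $\gamma_n$ be the infimum of the norms of the rank one operators on $L^2(0,L)$ with $n_\infty(K)\ge n$. We have shown that
$$\limsup_{n\to\infty}\frac{\gamma_n}{n}\le\frac{\pi\sqrt{1+\varepsilon}}{2bL}.$$
Letting $b\to1$ and $\varepsilon\to0$, and using (a), we obtain $\gamma_n/n\to\pi/(2L)$.

(d) Write $K_n^*z=\varphi(z)g$, with $K_n$ as in (c) and $\varphi$ a linear form. The set $\Sigma$ of the numbers $\lambda$ at which \eqref{FH} fails for $K_n$ is finite, by Theorem \ref{DO}. Avoiding finitely many hyperplanes, we choose $h\in L^2(0,L)$ with $\|\varphi\|\|h\|\le1$ and $\int_0^Le^{-\lambda x}h\,dx\ne0$ for all $\lambda\in\Sigma$. Set
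$$\widetilde K_n^*(z_1,z_2)=\varphi(z_1)(g,h).$$
Then $\|K_n\|\le\|\widetilde K_n\|\le\|K_n\|+1$.

To check \eqref{FH}, let $z_1,z_2\in H_0^1(0,L)$ satisfy
$$z_1'+\varphi(z_1)g=\lambda z_1,\qquad z_2'+\varphi(z_1)h=\lambda z_2.$$
If $\varphi(z_1)\neq0$, the first equation gives $\lambda\in\Sigma$ and the second gives $\int_0^Le^{-\lambda x}h\,dx=0$, which is excluded. So $\varphi(z_1)=0$, and then $z_1=z_2=0$.

Finally, let $z_1\in N_\infty(K_n)$. On $(0,L)$, the output of $(z_1,0)$ has the form $(0,w)$, and the output of $(0,z_2)$ is $(0,z_2)$. Hence $(z_1,-w)\in N_L(\widetilde K_n)$, and $n_L(\widetilde K_n)\ge n$.
\end{proof}

\subsection{The Schr\"odinger equation}

Let $\Omega\subset\R^d$ be a bounded open set, let $\omega\subset\Omega$ be open, and let $\Delta$ be the Dirichlet Laplacian in $H=U=L^2(\Omega)$. We consider
\begin{equation}\label{se}
y_t=i\Delta y+Ky+\one_\omega u .
\end{equation}
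This includes the integral terms with a kernel in $L^2(\Omega\times\Omega)$, and in particular the example of \cite[Section 3]{DO}. We assume that $\omega$ controls waves: there are $\tau,c_0>0$ such that
\begin{equation}\label{W}
\int_0^\tau\!\!\int_\omega|w_t|^2\,dx\,dt\ge c_0\big(\|\nabla w(0)\|^2+\|w_t(0)\|^2\big)
\end{equation}
for all finite energy solutions of $w_{tt}=\Delta w$. This is the inequality provided by the Geometric Control Condition \cite{BLR}. It implies that \eqref{se} with $K=0$ is exactly controllable in every positive time (see \cite{Mil} or \cite[Section 6.7]{TW}). Consequently $n_T(K)=n_\infty(K)$ for all $T>0$.

\begin{theorem}\label{schro}
Assume \eqref{W}. There are $c>0$ and $C\ge1$, depending only on $\Omega$ and $\omega$, such that the following holds for every $n\ge1$.
\begin{enumerate}
\item[(a)] If $K$ is compact and $n_\infty(K)\ge n$, then
$$\sum_{j=1}^n\min\Big\{\sqrt{s_j(K)},\ \frac{s_j(K)}{n^{1/d}}\Big\}\ge cn .$$
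\item[(b)] Assume moreover that $\Omega\setminus\overline\omega\ne\emptyset$. If $\sigma_1\ge\dots\ge\sigma_n\ge0$ satisfy
$$\sum_{j=1}^n\min\Big\{\sqrt{\sigma_j},\ \frac{\sigma_j}{n^{1/d}}\Big\}\ge Cn,$$
there is $K$ of rank at most $n$ with $s_j(K)\le\sigma_j$ for $j\le n$ and $n_\infty(K)\ge n$.
\end{enumerate}
\end{theorem}

The proof of (a) combines two classical devices: a weighted Gramian with a positive commutator, in the spirit of \cite{Kat,Kom}, and the resolvent formula for the square root, which underlies inequalities such as those of \cite{And}.

\begin{proof}[Proof of (a)]
Set $\Lambda=\sqrt{-\Delta}$ and $s_j=s_j(K)$. By triangularization, $N_\infty(K)$ contains an $n$-dimensional subspace invariant under $A_K^*=i\Lambda^2+K^*$. Let $P$ be the orthogonal projection onto it and $e_1,\dots,e_n$ an orthonormal basis of it. The $e_k$ belong to $D(\Lambda^2)$ and vanish in $\omega$. Invariance gives
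$$\Gamma:=(I-P)\Lambda^2P=i(I-P)K^*P,$$
so that $\rank\Gamma\le n$ and $s_j(\Gamma)\le s_j$. On $D(\Lambda^2)$ we have $[\Lambda^2,P]=\Gamma-\Gamma^*$. The singular values of this off-diagonal operator are those of $\Gamma$, each repeated twice.

\emph{Step 1: a positive commutator.} Let $\chi_t=e^{-it\Lambda}\one_\omega e^{it\Lambda}$ and
$$G=\int_0^\tau(\tau-t)\chi_t\,dt,\qquad Q=\int_0^\tau\chi_t\,dt-\tau\one_\omega .$$
These are bounded operators, and $\|Q\|\le\tau$. Integrating $(\tau-t)\frac{d}{dt}\langle\chi_tz,z'\rangle$ by parts gives
\begin{equation}\label{comm}
i\langle G\Lambda z,z'\rangle-i\langle Gz,\Lambda z'\rangle=\langle Qz,z'\rangle,\qquad\forall z,z'\in D(\Lambda).
\end{equation}
Applying \eqref{W} to $w=\Lambda^{-1}e^{it\Lambda}e_k$ and using $\one_\omega e_k=0$, we find $\langle Qe_k,e_k\rangle\ge c_0$. With $R_t=(\Lambda^2+t^2)^{-1}$, we have the absolutely convergent integral
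$$\Lambda e_k=\frac2\pi\int_0^\infty(I-t^2R_t)e_k\,dt.$$
We insert it in \eqref{comm} with $z=z'=e_k$ and sum over $k$. This gives
\begin{equation}\label{hint}
c_0n\le\frac2\pi\int_0^\infty h(t)\,dt,\qquad h(t)=t^2\,\big|\tr(P[G,R_t])\big| .
\end{equation}
We split the integral at $\theta=\eta n^{1/d}$, where $\eta\in(0,1)$ will be chosen below.

\emph{Step 2: small $t$.} Let $Z_\pm=(\Lambda\mp it)^{-1}$. Then $2itR_t=Z_+-Z_-$, and \eqref{comm} implies $i[Z_\pm,G]=Z_\pm QZ_\pm$. Since $\|Z_\pm e_k\|^2=\langle R_te_k,e_k\rangle$ and $Z_\pm^*=Z_\mp$,
$$h(t)\le\tau t\tr(PR_t)\le\tau\sum_{j=1}^n\frac{t}{\lambda_j+t^2}.$$
Here $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $-\Delta$, and we used the min-max principle. Comparison with a cube containing $\Omega$ gives $\lambda_j\ge c_1j^{2/d}$ with $c_1>0$. Therefore
$$\int_0^\theta h\,dt\le\frac\tau2\sum_{j=1}^n\log\Big(1+\frac{\theta^2}{\lambda_j}\Big)
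\le\frac{\tau n}2\int_0^1\log\Big(1+\frac{\eta^2}{c_1x^{2/d}}\Big)dx .$$
The last integral tends to $0$ with $\eta$. We fix $\eta$, independently of $n$ and $K$, so that $\int_0^\theta h\,dt\le\pi c_0n/4$.

\emph{Step 3: large $t$.} By cyclicity, $\tr(P[G,R_t])=\tr(G[R_t,P])$. We have
$$[R_t,P]=R_t(\Gamma^*-\Gamma)R_t,\qquad\|[R_t,P]\|=\|(I-P)R_tP\|\le t^{-2}.$$
Estimating each singular value in these two ways yields
$$\|[R_t,P]\|_1\le2\sum_{j=1}^n\min\{t^{-2},s_jt^{-4}\}.$$
Hence, by \eqref{hint} and Step 2,
$$\frac{\pi c_0n}4\le2\|G\|\sum_{j=1}^n\int_\theta^\infty\min\{1,s_jt^{-2}\}\,dt
\le2\|G\|\sum_{j=1}^n\min\Big\{2\sqrt{s_j},\frac{s_j}{\eta n^{1/d}}\Big\}.$$
This proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Fix a ball $\mathbb B$ of radius $a$ whose closure lies in $\Omega\setminus\overline\omega$, and set $\nu=\lceil n^{1/d}\rceil$. We apply Lemma \ref{blocks} to spaces of Dirichlet eigenfunctions of $\mathbb B$, extended by zero.

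\emph{Step 1: eigenfunctions.} The spherical harmonics of degree at most $l_0=(d-1)\nu$ span a space of dimension at least $\binom{l_0+d-1}{d-1}\ge\nu^{d-1}$. We pick $\nu^{d-1}$ mutually orthogonal ones (the constant, if $d=1$). Let $Y$ be one of them, of degree $l$, and let $\gamma=l+d/2-1$. Each positive zero $x$ of the Bessel function $J_\gamma$ gives, in polar coordinates, a Dirichlet eigenfunction
$$r^{1-d/2}J_\gamma(xr/a)\,Y$$
of $\mathbb B$, with eigenvalue $x^2/a^2$. It is smooth on $\overline{\mathbb B}$ and its normal derivative is a multiple of $Y$. All these eigenfunctions are mutually orthogonal.

The function $\sqrt x\,J_\gamma(x)$ solves $u''+(1-(\gamma^2-\frac14)x^{-2})u=0$. The coefficient is at least $3/4$ for $x\ge x_0:=2|\gamma|+1$, and $x_0\le3d\nu$. Since $2\pi/\sqrt3<4$, Sturm's comparison theorem provides zeros
\begin{equation}\label{zeros}
x_k\in[x_0+4(k-1),\,x_0+4k),\qquad k\ge1.
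\end{equation}

\emph{Step 2: blocks.} Let $m_1,\dots,m_n\ge0$ be integers with sum $n$. We divide the indices with $m_j\ge1$ into groups. An index with $m_j\ge\nu$ forms a group by itself. The others are added one at a time to a current group, which is closed as soon as the sum of its $m_j$ reaches $\nu$. All groups but at most one have sum at least $\nu$, so there are at most $\lceil n/\nu\rceil\le\nu^{d-1}$ groups. The group containing $j$ has sum at most $2\max\{m_j,\nu\}$.

Give each group its own harmonic $Y$. Within a group, hand out the zeros $x_1,x_2,\dots$ of \eqref{zeros} in order, $m_j+1$ consecutive ones to the index $j$. Let $V_j$ be the span of the corresponding eigenfunctions, and let $V_j=\{0\}$ if $m_j=0$. The zeros attached to $j$ are at most $(3d+16)\max\{m_j,\nu\}$ and differ by at most $8m_j$. So the associated eigenvalues differ by at most
\begin{equation}\label{spread}
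2C_1m_j\max\{m_j,n^{1/d}\},
\end{equation}
where $C_1\ge1$ depends only on $a$ and $d$.

Let $G_j$ be the restriction to $V_j$ of $-i$ times the Dirichlet Laplacian of $\mathbb B$. Let $F_j$ consist of the elements of $V_j$ with zero normal derivative on $\partial\mathbb B$. This is a single linear condition, so $\dim F_j\ge m_j$. The elements of $F_j$, extended by zero, are $H^2$ functions supported in $\overline{\mathbb B}$. Hence $F_j\subset D(A_0^*)\cap\ker B^*$ and $A_0^*=G_j$ on $F_j$.

\emph{Step 3: choice of the sizes.} Take $C=2C_1$. By assumption, the integer parts of the numbers $C_1^{-1}\min\{\sqrt{\sigma_j},\sigma_jn^{-1/d}\}$ have sum at least $2n-n=n$. We can thus choose integers $m_j\ge0$ not exceeding these numbers, with sum $n$. The quantity \eqref{spread} is then at most $2\sigma_j$, and Lemma \ref{blocks} concludes the proof.
\end{proof}

\begin{corollary}\label{cor}
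Assume \eqref{W} and $\Omega\setminus\overline\omega\ne\emptyset$. For all $\mu\ge C^2$, all integers $r\ge1$ and all $p\in[1,\infty)$,
\begin{align*}
\max\{n_\infty(K):\ \rank K\le r,\ \|K\|\le\mu\}&\asymp\min\{r\mu^{1/2},\,(r\mu)^{d/(d+1)},\,\mu^d\},\\
\max\{n_\infty(K):\ \|K\|_p\le\mu\}&\asymp\mu^{pd/(p+d)}.
\end{align*}
Here $\asymp$ means that the ratio lies between two positive constants depending only on $\Omega$ and $\omega$.
\end{corollary}

\begin{proof}
If $\sigma_j=\mu$ for $j\le r$ and $\sigma_j=0$ otherwise, the sum in Theorem \ref{schro} equals $\min\{r,n\}\min\{\sqrt\mu,\mu n^{-1/d}\}$. It is at least $\kappa n$ exactly when $\sqrt\mu\ge\kappa$ and
$$n\le\min\big\{r\sqrt\mu/\kappa,\ (r\mu/\kappa)^{d/(d+1)},\ (\mu/\kappa)^d\big\}.$$
We use (a) with $\kappa=c$ and (b) with $\kappa=C$. In the second case the minimum is at least $1$, so its integer part is at least half of it. This gives the first estimate.

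For the second one, (a) and H\"older's inequality give $\|K\|_p\ge cn^{1/d+1/p}$ whenever $n_\infty(K)\ge n$. Conversely, (b) with $\sigma_j=C^2n^{1/d}$ gives $K$ with $n_\infty(K)\ge n$ and $\|K\|_p\le C^2n^{1/d+1/p}$.
\end{proof}

\begin{remark}
The case $p=2$ concerns integral terms. Under the assumptions of the corollary, the largest loss caused by a kernel of norm at most $\mu$ in $L^2(\Omega\times\Omega)$ is of order $\mu^{2d/(d+2)}$. For kernels of the form $k_1(x)k_2(\xi)$, it is of order $\mu^{1/2}$ in every dimension.
\end{remark}

\section{Additional comments}\label{comments}

In Theorem \ref{schro}(a), the assumption \eqref{W} cannot be replaced by the controllability of the Schr\"odinger equation itself. Take $\Omega=(0,\pi)^2$ and $\omega=(0,1)\times(0,\pi)$, for which the unperturbed equation is exactly controllable in every time \cite{Jaf}. Let $0\ne\phi\in C_c^\infty(1,\pi)$ and $z_k=\phi(x_1)\sin kx_2$. Define
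$$K^*z_k=i\phi''(x_1)\sin kx_2,\qquad 1\le k\le n,$$
and $K^*=0$ on the orthogonal complement of these $z_k$. Then $A_K^*z_k=ik^2z_k$, so that $n_\infty(K)\ge n$. However, $s_1(K)=\dots=s_n(K)=\|\phi''\|/\|\phi\|$ does not depend on $n$. For this system the general bound \eqref{clr} has the right order for every $p\ge1$.

Our optimality statements have two limits. The constant $\delta$ is shown to be optimal for the transport equation, where $\rho=1$, and we do not know the best dependence on $\rho$ when $\rho<1$. For the Schr\"odinger equation we obtain the exact orders of growth, but not an asymptotic constant.

\appendix
\section{Proof of Lemma \ref{band}}\label{app}

Once $\psi$ is chosen, both sides of \eqref{bandest} are continuous for the $L^2$ norm on the functions considered. We may therefore assume that $\hat f\in C_c^\infty(-b,b)$. The function
$$F(\zeta)=\frac1{2\pi i}\int_{-b}^b\frac{\hat f(\xi)}{\zeta-\xi}\,d\xi$$
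is holomorphic outside $[-b,b]$. It equals $\widehat{f_+}$ in the lower half-plane and $-\widehat{f_-}$ in the upper one. In particular, it is bounded and has continuous boundary values on each side of the real axis. Moreover $\zeta F(\zeta)\to-if(0)$ at infinity. Hence $u\mapsto F((u+u^{-1})/2)$ is bounded and holomorphic in the unit disc, with derivative $-2if(0)$ at the origin. Bessel's inequality on the unit circle and the substitution $\xi=\cos\vartheta$ give
\begin{equation}\label{hardy}
8\pi|f(0)|^2\le\int_{-1}^1m(\xi)w(\xi)\,d\xi,
\end{equation}
where $m=|\widehat{f_+}|^2+|\widehat{f_-}|^2$ and $w(\xi)=(1-\xi^2)^{-1/2}$.

We now remove the endpoints. For $(1+b)/2\le|\xi|\le1$, the Cauchy-Schwarz inequality, the identity $\hat f=\widehat{f_+}+\widehat{f_-}$ and the bound $w\ge1$ give
$$m(\xi)=2|F(\xi)|^2\le C_b\int_{-b}^b|\hat f|^2\le2C_b\int_{-b}^bmw,$$
with $C_b$ depending only on $b$. Since $w$ is integrable, there is $b'\in(b,1)$, depending only on $b$ and $\varepsilon$, such that
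\begin{equation}\label{cut}
\int_{-1}^1mw\le(1+\varepsilon)\int_{-b'}^{b'}mw .
\end{equation}

As $\int_{-b'}^{b'}w<\pi$, there is $\phi\in C_c^\infty(\R)$ with $|\phi|^2>w$ on $[-b',b']$ and $\int|\phi|^2<\pi$. Let $\psi\in C_c^\infty(\R)$ be so close, in $L^1\cap L^2$, to the inverse Fourier transform of $\phi$ that $\hat\psi$ satisfies the same two strict inequalities. Then $\|\psi\|^2\le1/2$ and $|\hat\psi|\ge1$ on $[-b,b]$. By Plancherel's theorem,
$$\int_{-b'}^{b'}mw\le\int_\R m|\hat\psi|^2=2\pi\big(\|\psi*f_+\|^2+\|\psi*f_-\|^2\big).$$
Together with \eqref{hardy} and \eqref{cut}, this proves \eqref{bandest}. \qed

\begin{thebibliography}{99}

\bibitem{AM} S. Albeverio and A. K. Motovilov, \emph{Optimal bounds on the speed of subspace evolution}, arXiv:2111.05677.

\bibitem{And} T. Ando, \emph{Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$}, Math. Z. 197 (1988).

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim. 30 (1992).

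\bibitem{BET} M. Bournissou, S. Ervedoza and M. Tucsnak, \emph{Exact controllability for systems describing plate vibrations. A perturbation approach}, C. R. Math. 362 (2024).

\bibitem{CHO} J.-M. Coron, L. Hu and G. Olive, \emph{Stabilization and controllability of first-order integro-differential hyperbolic equations}, J. Funct. Anal. 271 (2016); arXiv:1511.01078.

\bibitem{DR} S. Dolecki and D. L. Russell, \emph{A general theory of observation and control}, SIAM J. Control Optim. 15 (1977).

\bibitem{DO} M. Duprez and G. Olive, \emph{Compact perturbations of controlled systems}, Math. Control Relat. Fields 8 (2018); arXiv:1701.06519.

\bibitem{FLL} S. Filippas, C. Laurent and M. L\'eautaud, \emph{Invisible solutions for Schr\"odinger and wave equations II. Geometric control}, arXiv:2612.30996.

\bibitem{Jaf} S. Jaffard, \emph{Contr\^ole interne exact des vibrations d'une plaque rectangulaire}, Portugal. Math. 47 (1990).

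\bibitem{Kat} T. Kato, \emph{Smooth operators and commutators}, Studia Math. 31 (1968).

\bibitem{Kom} V. Komornik, \emph{Rapid boundary stabilization of linear distributed systems}, SIAM J. Control Optim. 35 (1997).

\bibitem{Men} E. Mengi, \emph{Nearest linear systems with highly deficient reachable subspaces}, SIAM J. Matrix Anal. Appl. 33 (2012).

\bibitem{Mil} L. Miller, \emph{Controllability cost of conservative systems: resolvent condition and transmutation}, J. Funct. Anal. 218 (2005).

\bibitem{Oli} G. Olive, \emph{Compactness-uniqueness method for null controllability}, arXiv:2611.14790.

\bibitem{QZL} L. Qiu, Y. Zhang and C.-K. Li, \emph{Unitarily invariant metrics on the Grassmann space}, SIAM J. Matrix Anal. Appl. 27 (2005).

\bibitem{Tit} E. C. Titchmarsh, \emph{The zeros of certain integral functions}, Proc. London Math. Soc. (2) 25 (1926).

\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.

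\end{thebibliography}

\end{document}
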